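# FixedField: The Optimal Overflow Rate of Retry-Safe Exact Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-bit scan confines every logit to an interval, after which an exact sampler reads a few rows in full. PhotoFinish chooses these rows by a Gumbel race and runs a full scan when they overflow its buffer. On a large flat vocabulary with $\mu\gg1$ contenders on average, a buffer of size $K$ overflows with probability at least about $e^{-K/\mu}$. We determine how far this probability can fall when the sampler must preserve the softmax law but need not reproduce a given Gumbel draw. Let $R$ be the ratio of true to coarse weight for a token drawn from the coarse distribution. Among samplers that stay exact when an overflow is discarded, the optimal overflow probability near a given law of $R$ is $(\rho_*+o(1))^K$, where
$$\rho_*=\sup_{s\ge1}\ \min_c\ \mathbb E\,|1-cR|^s .$$
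Here $K$ grows while remaining small relative to the vocabulary. The same rate is optimal for arbitrary exact samplers whose tail bound holds at all capacities and vocabulary sizes. It depends on the actual quantization errors and not on the certified interval width. For logit errors of at most $\frac12\log2$, an explicit one-batch sampler attains this rate from capacity $2\mu$ onward.

## 1 Introduction

Certified screening turns a fixed amount of work into a random amount. PhotoFinish (Anonymous, 2027) bounds every logit with low-bit weights, draws Gumbel noise, and reads the rows that might still win. Its analysis shows that one exponential variable couples all survivors, so their number does not concentrate. An implementation must reserve a buffer well above the mean or accept frequent full scans. We ask: *how much of this tail does exactness require?*

The tail is set by the certified width of the intervals. A Cauchy–Schwarz certificate covers the worst alignment of residual and hidden state, so it can be much wider than the actual error. The race pays for this width twice. It needs many reads on average, and each additional buffer slot removes only a small fraction of the overflow probability.

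FixedField removes the second cost. It draws a fixed batch of tokens and applies rejection sampling with an envelope that may be too low. Some of the resulting probabilities are negative. Averaging over rotations of the batch makes them nonnegative while preserving the softmax law. A prediction of the errors is used to choose the envelope, but correctness requires only valid intervals.

Our analysis identifies the best possible rate. The lower bound evaluates a sampler on a fictitious vocabulary with negative token counts and total weight zero. The matching construction adjusts its envelope to keep the signed remainder bounded. The rate is optimal both for fixed-capacity samplers whose overflows may be discarded and for exact samplers with one geometric bound at all capacities. The race's rate is optimal only when at least half of the probability lies on tokens whose logits equal their upper bounds.

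The difference can be large. Suppose the certified radius is $\log 2304$, matching the scale of the candidate count that PhotoFinish reports for Llama, and suppose all logit errors are at most $0.3$. At capacity $3111$, the race overflows with probability at least $0.16$ in the flat, large-vocabulary limit. FixedField overflows with probability below $10^{-1600}$. These are model calculations under an assumed error bound.

## 2 Exact Sampling with a Fixed Capacity

**Target.** A scan supplies coarse logits $\hat z_1,\dots,\hat z_V$ and a radius $\Delta>0$. An instance is *valid* if $|z_i-\hat z_i|\le\Delta$ for every $i$. Put
$$q=\operatorname{softmax}(\hat z),\qquad r_i=e^{z_i-\hat z_i}\in[a,b],\qquad a=e^{-\Delta},\quad b=e^{\Delta}.$$
The target distribution is $p_i=q_ir_i/m$, where $m=\sum_iq_ir_i$ is unknown. Write $\mu=b/m$ and $\theta=1-a/b$.

The *profile* of an instance is the law of $R=r_X$ for $X\sim q$. Neighborhoods of profiles refer to weak convergence on $[a,b]$. An instance is *flat* if $\hat z=0$. The *random flat instance* of a law $\nu$ has independent ratios $r_i\sim\nu$.

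**Reads and overflow.** A read reveals one $z_i$. A capacity-$K$ sampler reads at most $K$ rows, possibly adaptively, and then returns a token or reports overflow. It is *retry-safe* if on every valid instance
$$\mathbb P(\text{return } i)=(1-\delta)\,p_i, \tag{1}$$
where $\delta$ is its overflow probability on that instance. Following an overflow with any fresh exact sample then gives law $p$.

**The race.** To certify the winner of a prescribed Gumbel draw, a policy must read every loser whose upper perturbed score exceeds the winning score (Anonymous, 2027, Theorem 2). On a flat instance, the winner of the equivalent exponential race arrives at time $T/\sum_jr_j$, with $T\sim\operatorname{Exp}(1)$. Given $T$ and the winner, loser $i$ must be read with probability $1-\exp(-(b-r_i)T/\sum_jr_j)$, independently of the others. On the random flat instance, the count therefore converges to a Poisson variable with random mean $(\mu-1)T$. This mixture is geometric, so the number $N$ of reads satisfies
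$$\liminf_{V\to\infty}\mathbb P(N>K)\ge(1-1/\mu)^{K+1}. \tag{2}$$
Ordinary rejection sampling has the same rate.

**Signed rejection.** A *step rule* chooses a number $c_k$ from the preceding ratios $R_1,\dots,R_{k-1}$. Define
$$M_0=1,\qquad M_k=M_{k-1}(1-c_kR_k),\qquad\text{so that}\qquad \sum_{k=1}^K R_k\,c_kM_{k-1}=1-M_K. \tag{3}$$
For $c_k=1/b$, the summands are the acceptance probabilities of rejection sampling. Larger steps can shrink $|M_k|$ much faster, at the price of negative summands. Algorithm 1 averages them over rotations.

---

**Algorithm 1** FixedField

**Require:** proposal $q$, capacity $K$, predicted range $[l,u]\subseteq[a,b]$, step rule

1. Draw $X_1,\dots,X_K$ independently from $q$ and read $R_j=r_{X_j}$.
2. Run recursion (3) on each of the $K$ cyclic rotations of the batch. Use the step rule for $k<K$. Set $c_K=1/u$ if $M_{K-1}\ge0$, and $c_K=1/l$ otherwise.
3. In each rotation, credit $c_kM_{k-1}/K$ to the draw in position $k$. Let $A_j$ be the total credit of draw $j$.
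4. Reset $A_j$ to zero if $R_i\notin[l,u]$ for some $i\ne j$.
5. Return $X_j$ with probability $R_jA_j$. Report overflow with the remaining probability.

---

**Proposition 1 (Leave-one-out credits preserve the law).** *If $A_j\ge0$ and $\sum_jR_jA_j\le1$ for every batch in $[a,b]^K$, then Algorithm 1 is retry-safe.*

*Proof.* In each rotation, a draw's credit depends only on earlier draws. Step 4 also uses only other draws. Thus $A_j$ is independent of $X_j$, and token $i$ is returned with probability $q_ir_i\sum_j\mathbb EA_j$. This is proportional to $p_i$. □

When the whole batch lies in $[l,u]$, the choice of $c_K$ gives $M_K\ge0$ in every rotation. By Eq. (3),
$$1-\sum_jR_jA_j=\text{the average of $M_K$ over rotations}\ \ge0. \tag{4}$$

**Theorem 2 (An explicit sampler for small errors).** *Suppose $u\le2l$, $c\in[1/u,1/l]$, and $K\ge b/l$. With the constant step rule $c$, Algorithm 1 is retry-safe on every valid instance, and*
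$$\delta\le K\,\mathbb P(R\notin[l,u])+\Big(\mathbb E\big[\,|1-cR|\,;\,R\in[l,u]\big]\Big)^{K-1}. \tag{5}$$

*Proof.* Suppose all draws other than $j$ lie in $[l,u]$. Draw $j$ occupies each position once, so with indices modulo $K$,
$$KA_j=c+(1-cR_{j-1})\Big(c+(1-cR_{j-2})\big(\cdots(c+(1-cR_{j-K+1})\,c_K)\big)\Big).$$
For $r\in[l,u]$, the affine map $x\mapsto c+(1-cr)x$ sends $0$ to $c$ and sends $1/l$ to $1/l-c(r/l-1)$. Both images lie in $[0,1/l]$, because $0\le r/l-1\le1$. The map therefore preserves this interval, which contains $c_K$. Hence $0\le A_j\le1/(Kl)\le1/b$.

If no draw is out of range, Eq. (4) bounds the total probability by one. If exactly one is out of range, only that draw keeps its credit, and $R_jA_j\le1$. If two or more are out of range, all credits vanish. Proposition 1 applies.

Some draw is out of range with probability at most $K\,\mathbb P(R\notin[l,u])$. Otherwise $M_K\le|M_{K-1}|=\prod_{k<K}|1-cR_k|$ in each rotation. Taking expectations proves Eq. (5). □

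Suppose all logit errors are at most $\varepsilon\le\min\{\Delta,\frac12\log2\}$. Take $[l,u]=[e^{-\varepsilon},e^{\varepsilon}]$ and $c=2/(l+u)$. Then
$$\delta\le(\tanh\varepsilon)^{K-1}\qquad\text{for every }K\ge e^{\Delta+\varepsilon}.$$
This threshold is at most $2\mu$. The certified width sets the capacity at which the decay begins, and the actual errors set its speed.

## 3 How rare can overflow be?

For a law $\nu$ on $[a,b]$ and $R\sim\nu$, define
$$\Phi_\nu(s)=\min_{c\in\mathbb R}\mathbb E|1-cR|^s,\qquad \rho_*(\nu)=\sup_{s\ge1}\Phi_\nu(s). \tag{6}$$
The minimum is attained in $[1/b,1/a]$, so $\Phi$ is jointly continuous in $\nu$ and $s$. The choice $c=1/b$ gives
$$\Phi_\nu(s)\le\theta^{\,s-1}(1-1/\mu). \tag{7}$$
This bound tends to zero uniformly in $\nu$ as $s$ grows, so $\rho_*$ is also continuous.

**Theorem 3 (Optimal overflow rate).** *Fix a law $\nu$ on $[a,b]$ and $\rho\in(0,1)$.*

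1. *If $\rho>\rho_*(\nu)$, there are a neighborhood $\mathcal U$ of $\nu$, a step rule, and $K_0$ with the following property. For $K\ge K_0$, Algorithm 1 with range $[a,b]$ is retry-safe, and $\delta\le\rho^K$ on every instance with profile in $\mathcal U$. This holds for all $V$ and all coarse logits.*
2. *If $\rho<\rho_*(\nu)$, then for every neighborhood $\mathcal U$ of $\nu$ there is $\tau_0>0$ with the following property. For $1\le K\le\tau_0V$, every retry-safe capacity-$K$ sampler has $\delta\ge\rho^K$ on some flat instance with $V$ tokens and profile in $\mathcal U$.*

The lower bound permits adaptive reads, unlimited computation, and advance knowledge of $\nu$.

**Reading the formula.** If $\nu$ is supported in $[l,2l]$, a minimizer for $s=1$ satisfies $|1-cR|\le1$. Then $\rho_*=\min_c\mathbb E|1-cR|$, and Theorem 2 gives $\delta\le\rho_*^{K-1}$ for all $K\ge b/l$.

Higher moments matter when large errors are rare. If $R=1$ with probability $0.99$ and $R=11$ otherwise, then $\Phi(1)=0.1$, while $\Phi(2)=1-m^2/\mathbb ER^2=0.45$.

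By Eq. (7) and continuity, $\rho_*$ equals the race's rate $1-1/\mu$ exactly when $c=1/b$ minimizes $\mathbb E|1-cR|$. This convex function has left derivative $-m$ and right derivative $2b\,\nu(\{b\})-m$ there. Thus the race's rate is optimal if and only if rows at their upper bounds carry at least half of the target probability.

**A signed law of weight zero.** Fix $s>1$ with $\Phi=\Phi_\nu(s)>0$, and let $s'=s/(s-1)$. For the minimizing $c$, put
$$h(r)=\operatorname{sgn}(1-cr)\,|1-cr|^{s-1}/\Phi .$$
Stationarity in $c$ gives $\mathbb E[Rh(R)]=0$. Also $\mathbb E[(1-cR)h(R)]=1$ and $\mathbb E|h(R)|^{s'}=\Phi^{1-s'}$. Therefore
$$\mathbb E\,h(R)=1,\qquad \mathbb E[Rh(R)]=0,\qquad \|h\|_{L^{s'}(\nu)}=\Phi^{-1/s}. \tag{8}$$
The signed law $h\nu$ has mass one but normalizing constant zero. We show that a retry-safe sampler formally overflows on it with probability one.

*Proof of Theorem 3, part 2.* First let $\nu$ have finite support $\mathcal A$, integer counts $n^0_\alpha=V\nu(\alpha)$, and $\Phi_\nu(s)>0$ for some $s>1$. Assume $\tau:=K/\min_\alpha n^0_\alpha<1$. The support has at least two points, so $V>2K$ and hence $V\ge K+2$. Pad the sampler so that it reads exactly $K$ distinct rows.

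Take any nonnegative integer counts $(n_\alpha)_{\alpha\in\mathcal A}$ summing to $V$, and arrange these ratios uniformly at random. Whatever rows the sampler chooses, it sees a sample without replacement. Its average overflow probability is
$$\delta(n)=\sum_{x\in\mathcal A^K}o(x)\,\frac{\prod_\alpha (n_\alpha)_{k_\alpha(x)}}{(V)_K}. \tag{9}$$
Here $(y)_k$ is the falling factorial, and $k_\alpha(x)$ counts occurrences of $\alpha$ in $x$. The number $o(x)\in[0,1]$ is the probability of overflow after seeing $x$, which does not depend on $n$. Thus $\delta$ is a polynomial of degree at most $K$.

Let $G(n)$ be the expectation of $h(r_{\rm out})$, counted as zero on overflow. The returned row may be unread, so $G$ is a polynomial of degree at most $K+1$. Averaging Eq. (1) over arrangements gives
$$G(n)\sum_\alpha\alpha\,n_\alpha=(1-\delta(n))\sum_\alpha\alpha\,h(\alpha)\,n_\alpha . \tag{10}$$
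Both sides have degree at most $K+2\le V$. On the hyperplane $\sum_\alpha n_\alpha=V$, polynomials of degree at most $V$ are determined by their values at nonnegative integer points. Indeed, the products $\prod_\alpha\binom{n_\alpha}{k_\alpha}$ with $\sum_\alpha k_\alpha=V$ are the indicators of these points, and their number equals the dimension of the space. Hence Eq. (10) holds on the whole hyperplane.

Evaluate it at $n^*_\alpha=h(\alpha)n^0_\alpha$, which lies on the hyperplane by Eq. (8). The left side vanishes, and the sum on the right is $V\,\mathbb E[Rh(R)^2]>0$. Therefore $\delta(n^*)=1$.

For $k\le K$,
$$|(n^*_\alpha)_k|\le(n^0_\alpha)^k(|h(\alpha)|+\tau)^k,\qquad (n^0_\alpha)_k\ge(n^0_\alpha)^k(1-\tau)^k.$$
Put $\bar h=(|h|+\tau)/(1-\tau)$, and let $x$ be sampled without replacement from $n^0$. Comparing Eq. (9) at $n^*$ and $n^0$ term by term gives
$$1\le\mathbb E\Big[o(x)\prod_j\bar h(x_j)\Big]\le\delta(n^0)^{1/s}\Big(\mathbb E\prod_j\bar h(x_j)^{s'}\Big)^{1/s'}\le\delta(n^0)^{1/s}\,\|\bar h\|_{s'}^K.$$
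The second step uses Hölder's inequality and $o^s\le o$. The third uses Maclaurin's inequality: the mean product of $K$ distinct entries of a nonnegative list is at most the $K$th power of the list's mean. Since $\Phi\le1$, Eq. (8) gives $\|\bar h\|_{s'}\le\Phi^{-1/s}(1+\tau)/(1-\tau)$. Consequently
$$\delta(n^0)\ \ge\ \left[\Phi_\nu(s)\Big(\frac{1-\tau}{1+\tau}\Big)^{s}\right]^K, \tag{11}$$
and some arrangement overflows at least this often.

For general $\nu$, continuity gives $s>1$ and a finitely supported $\nu_1$ in the interior of $\mathcal U$ with $\Phi_{\nu_1}(s)>\rho$. Round its masses to multiples of $1/V$. If $\tau_0$ is small enough, then $V\ge1/\tau_0$ is large, the rounded law remains in $\mathcal U$, and the bracket in Eq. (11) exceeds $\rho$. □

**Keeping the remainder bounded.** The step minimizing $\mathbb E|1-cR|$ can make $|M_k|$ grow exponentially on rare sequences, and Algorithm 1 would then assign invalid probabilities. We let the rule minimize progressively higher moments as the remainder grows. This is why every $s\ge1$ appears in Eq. (6).

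**Lemma 4 (A bounded step rule).** *For $\rho_*(\nu)<\rho<1$, there are a neighborhood $\mathcal U$ of $\nu$, constants $B,\eta>0$, and a step rule with values in $[1/b,1/a]$ such that, for all $k\ge0$,*
$$|M_k|\le Be^{-\eta k}\ \text{ on every sequence in }[a,b],\qquad \mathbb E|M_k|\le e^{-\eta k}\rho^k\ \text{ for i.i.d. ratios with law in }\mathcal U.$$

Appendix A gives the proof.

*Proof of Theorem 3, part 1.* Apply Lemma 4 with a rate $\rho_1\in(\rho_*(\nu),\rho)$. Choose $n\ge1$ so that
$$\frac{\theta^nB}{a(1-e^{-\eta})}\le\frac1b.$$
Use the step $1/b$ for the first $n$ positions, and then start the rule of Lemma 4. Let $K>n$.

Position one has $c_1M_0=1/b$, and the other positions up to $n$ receive nonnegative credit. For $k>n$, every sequence satisfies
$$|c_kM_{k-1}|\le a^{-1}\theta^nBe^{-\eta(k-1-n)}.$$
These bounds sum to at most $1/b$. Each draw occupies each position once, so $A_j\ge0$. Eq. (4) bounds the total probability, and Proposition 1 applies. For profiles in $\mathcal U$,
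$$\delta=\mathbb EM_K\le(b/a)\,\mathbb E|M_{K-1}|\le(b/a)\,\rho_1^{K-1-n}.$$
This is at most $\rho^K$ for large $K$. □

## 4 The tail without a fixed capacity

PhotoFinish does not discard an overflow. It finishes the same race with more reads. To cover such procedures, call a sampler *exact* if it always returns a token and has law $p$ on every valid instance. Its output may be correlated with its number of reads $N$.

Call $\rho\in(0,1)$ *attainable at $\nu$* if there are a neighborhood $\mathcal U$ of $\nu$, a constant $C$, and exact samplers for all $V$ and $\hat z$ such that
$$\mathbb P(N>K)\le C\rho^K\quad\text{for all $K$ and all instances with profile in }\mathcal U. \tag{12}$$

**Theorem 5 (The same rate at all capacities).** *No $\rho<\rho_*(\nu)$ is attainable at $\nu$. Every $\rho\in(\rho_*(\nu),1)$ is attainable, by a sampler that also has $\mathbb EN\le\mu+1$ on every valid instance.*

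For the lower bound, a lighter tail would continue the output law analytically to the signed law in Eq. (8), where it has a pole. For the upper bound, we give every histogram enough stopping probability to absorb the signed terms of Eq. (3). Appendix B contains both arguments.

One option lies outside Theorems 3 and 5. A sampler may be tuned to a single capacity, return a biased token when it succeeds, and correct the bias during its fallback. The next result limits this option as well.

**Proposition 6 (Limits for every exact sampler).** *Fix $K\ge1$ and $\nu$. Any exact samplers satisfy the following on the random flat instance as $V\to\infty$.*

1. *If $t=(K+1)/\mu\le1$, then $\liminf\mathbb P(N>K)\ge1-te^{1-t}$.*
2. *If $\nu$ is supported in an interval $[l,2l]$, then $\liminf\mathbb P(N>K)\ge(\rho_*(\nu)/8)^{K+2}$.*

Thus the capacity of order $\mu$ in Theorem 2 is necessary. For small errors, a bias-correcting fallback can improve the base of the exponential by at most a constant factor in this limit. Appendix C gives the proof.

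## 5 Related work

**Sampling with bounds.** A* Sampling (Maddison et al., 2014), Filtered Gumbel Sampling (2026), and PhotoFinish (Anonymous, 2027) evaluate the alternatives whose bounds reach the winning score. Eq. (2) uses the same exponential-residual argument as PhotoFinish's Proposition 4. The Round Complexity of Exact Sampling with Interval Weights (2026) bounds expected reads under limited adaptivity and shows by a parity argument that a full read must have positive probability. Our results concern the optimal decay of the tail.

**Rejection and signed series.** Retry safety is a fixed-capacity form of interruptibility (Fill, 1998). Ensemble rejection sampling (Deligiannidis et al., 2020) already has the leave-one-out form of Proposition 1, with $A_j=1/(b+\sum_{i\ne j}R_i)$. Its failure probability is of order $1/K$. Products of factors $1-cR_j$ are standard in unbiased estimation of reciprocals, where their signs are a known obstacle (Booth, 2007; Lyne et al., 2015). Rotation averaging and the bounded step rule turn these products into valid probabilities at the optimal rate.

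**Bernoulli factories.** The Bernoulli race (Dughmi et al., 2017) samples exactly from unknown weights and is analyzed in expectation. Nacu & Peres (2005) connect exponential tails to analyticity. Appendix B builds on their analytic-continuation argument and their use of observed counts, and identifies the exact rate for this sampling problem. Eq. (9) is the symmetrization of Minsky & Papert (1969). Evaluating such a polynomial at impossible counts follows an idea in Grigoriev (2001). We know of no earlier determination of the rate in Eq. (6).

## 6 Discussion

The slow tail of PhotoFinish is unavoidable if a prescribed Gumbel winner must be reproduced. When only the softmax law is required, wide certificates still force a capacity of order $\mu$, but they no longer govern the decay beyond it.

Our results count row reads in exact arithmetic and make no latency claim. They use a common certified radius, which can be taken as the largest row radius. Theorem 2 needs one parallel batch and $O(K^2)$ scalar operations. The constants in Theorems 3 and 5 depend on $\Delta$, $\nu$, and $\rho$, and can be large. We have not determined the exact rate for single-capacity samplers with a bias-correcting fallback.

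## A The bounded step rule

Choose $\rho_0\in(\rho_*(\nu),\rho)$ and $S>1$ with $\theta^{S/2}\le\rho_0$. For $1\le s<S$, let $c(s)\in[1/b,1/a]$ be a minimizer in Eq. (6). It is unique and continuous in $s$ for $s>1$. For $s\ge S$, set $c(s)=1/b$. Define
$$\xi_c(r)=\eta+\log(|1-cr|+\eta).$$
As $\eta\to0$, the function $e^{s\xi_c(r)}$ converges to $|1-cr|^s$ uniformly over $s\in[1,S]$, $c\in[1/b,1/a]$, and $r\in[a,b]$. Fix $\eta>0$ small enough that
$$\xi_{1/b}(r)\le\tfrac12\log\theta\ \text{ for all }r\in[a,b],\qquad \sup_{1\le s<S}\mathbb E_\nu\, e^{s\xi_{c(s)}(R)}<\rho_0 .$$
These integrands are uniformly bounded and uniformly Lipschitz in $r$. The second inequality therefore persists on a neighborhood $\mathcal U$ of $\nu$. The first inequality handles $s\ge S$. For every law in $\mathcal U$,
$$\mathbb E\,e^{s\xi_{c(s)}(R)}\le\rho_0\qquad\text{for all }s\ge1. \tag{13}$$

Let $H$ bound $|\xi_c(r)|$, and choose $\kappa>0$ with $\rho_0e^{\kappa H^2/2}\le\rho$. Put $\psi(y)=y+\frac\kappa2(y_+)^2$, so that $\psi'(y)=1+\kappa y_+\ge1$. The rule is
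$$Y_0=0,\qquad c_k=c(\psi'(Y_{k-1})),\qquad Y_k=Y_{k-1}+\xi_{c_k}(R_k).$$
By the definition of $\xi$, we have $|M_k|\le e^{Y_k-\eta k}$.

If $Y_{k-1}\ge(S-1)/\kappa$, the rule uses $1/b$ and $Y$ decreases. Otherwise it increases by at most $H$. Thus $Y_k\le(S-1)/\kappa+H$ on every sequence, which proves the first bound of Lemma 4.

For $|\xi|\le H$, we have $\psi(y+\xi)\le\psi(y)+\psi'(y)\xi+\kappa H^2/2$. Eq. (13) then gives
$$\mathbb E\big[e^{\psi(Y_k)}\mid Y_{k-1}\big]\le\rho\,e^{\psi(Y_{k-1})}.$$
Hence $\mathbb Ee^{Y_k}\le\mathbb Ee^{\psi(Y_k)}\le\rho^k$, which proves the second bound. □

## B Proof of Theorem 5

### B.1 A lighter tail would remove a pole

Suppose Eq. (12) holds with $\rho<\rho_*(\nu)$. Choose $s>1$ with $\Phi=\Phi_\nu(s)>\rho$, and take $h$ from Eq. (8). For complex $t$, put $h_t=1-t+th$. Convexity gives $\|h_t\|_{s'}\le\Phi^{-1/s}$ for $t\in[0,1]$. There is therefore a connected open set $\Omega\supset[0,1]$ on which $\|h_t\|_{s'}\le\Lambda$, where $\Lambda\rho^{1/s}<1$.

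Run the sampler on the random flat instance of $\nu$. Make it read its output row, which adds at most one to $N$. List the ratios as $R_1,R_2,\dots$ in the order first read, followed by the unread ratios. They are independent with law $\nu$.

The profile lies in $\mathcal U$ with probability tending to one. We can thus choose $K_V\to\infty$ slowly enough that $K_V<V$ and
$$\mathbb P(N\ge k)\le C'\rho^k\qquad\text{for }k\le K_V+1,$$
with $C'$ independent of $V$. Define the polynomial
$$F_V(t)=\sum_{k\le K_V}\mathbb E\Big[\mathbf 1\{N=k\}\,h(r_{\rm out})\prod_{j\le k}h_t(R_j)\Big].$$
Hölder's inequality bounds its $k$th term by $\|h\|_\infty(C'\rho^k)^{1/s}\Lambda^k$. The polynomials $F_V$ are therefore uniformly bounded on $\Omega$.

For small real $t\ge0$, the measure $h_t\nu$ is a probability law. On its random flat instance, $F_V(t)$ is the expectation of $h(r_{\rm out})\mathbf 1\{N\le K_V\}$. The same Hölder estimate bounds the probability of $N>K_V$ by $(C'\rho^{K_V})^{1/s}\Lambda^{K_V}$, which tends to zero. Exactness, the law of large numbers, and Eq. (8) give
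$$F_V(t)\longrightarrow\frac{\mathbb E[R\,h(R)h_t(R)]}{\mathbb E[R\,h_t(R)]}=\frac{t\,\mathbb E[Rh(R)^2]}{(1-t)\,m}.$$
By Vitali's theorem, $F_V$ converges on $\Omega$ to a holomorphic function $F$. The identity $(1-t)mF(t)=t\,\mathbb E[Rh(R)^2]$ then holds throughout $\Omega$. At $t=1$, its left side is zero and its right side is positive. This is a contradiction.

### B.2 Reduction to finitely many marks

Now fix $\rho_*(\nu)<\rho_1<\rho<1$. Take a finite grid $\mathcal A\subset[a,b]$ containing both endpoints. After drawing $X\sim q$, round $r_X$ randomly and without bias to a neighboring grid point, called its *mark*. In the rest of this appendix, $R_j$ denotes the mark of draw $j$.

The marks are independent with some unknown law $\pi'$ of mean $m$. Put $p'(\alpha)=\alpha\pi'(\alpha)/m$. It suffices to select a draw whose mark has law $p'$, using only marks and auxiliary randomness. Its token is then $i$ with probability
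$$\sum_{\alpha:\,\pi'(\alpha)>0} p'(\alpha)\,\frac{q_i\,\mathbb P(\text{mark }\alpha\mid i)}{\pi'(\alpha)}=\frac{q_ir_i}{m}.$$

By continuity of $\rho_*$, a fine grid gives $\nu$ a mark law $\tilde\nu$ with $\rho_*(\tilde\nu)<\rho_1$. Mixing in a small amount of the uniform law gives a strictly positive $\pi$ such that $\rho_*(\pi)<\rho_1$ and $\tilde\nu<(\rho/\rho_1)\pi$ coordinatewise. Let $\mathcal U$ consist of profiles whose mark law satisfies $\pi'<(\rho/\rho_1)\pi$. It is a neighborhood of $\nu$, because the rounding probabilities are continuous in the ratio.

### B.3 Absorbing the signed terms

We construct a subroutine with output law $(1-\lambda)\pi'+\lambda p'$ for every $\pi'$ and every $\lambda\in[0,\lambda_0]$, where $\lambda_0\in(0,1]$ is a constant.

**The correction.** Apply Lemma 4 to $\pi$ and $\rho_1$. Define
$$D_k(\alpha)=c_kR_kM_{k-1}\big(\mathbf 1\{R_k=\alpha\}-\mathbf 1\{R_1=\alpha\}\big).$$
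On every sequence, $\sum_kc_kR_kM_{k-1}=1$, with uniform absolute convergence. Taking expectations gives $\sum_k\mathbb E_{\pi'}[c_kM_{k-1}]=1/m$. Since $D_1=0$,
$$\sum_{k\ge2}\mathbb E_{\pi'}D_k(\alpha)=p'(\alpha)-\pi'(\alpha). \tag{14}$$

For a histogram $T$ of $k$ marks, let $P_\pi(T)$ be its multinomial probability. Let $\bar D(T,\alpha)$ be the average of $D_k(\alpha)$ over orderings of $T$. This average vanishes if $\alpha$ is absent from $T$, and it sums to zero over $\alpha$. Since $|D_k(\alpha)|\le(b/a)|M_{k-1}|$, the two bounds in Lemma 4 imply
$$|\bar D(T,\alpha)|\le C_1e^{-\eta k}\min\{1,\rho_1^k/P_\pi(T)\}. \tag{15}$$

**The stopping rule.** Guess a nonempty histogram $S$, giving each histogram of size $n$ probability proportional to $e^{-\eta n/2}$. There are at most $(n+1)^d$ histograms of size $n$, where $d=|\mathcal A|$. The distribution is therefore well defined, and its size has finite mean. Write $\hat S=S/n$ and
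$$L_j=\prod_{i=2}^{j+1}\frac{\rho_1\hat S(R_i)}{\pi(R_i)}.$$
Draw $U$ uniformly from $[0,1]$. Stop after draw $j+1$ for the first $j\ge1$ such that $L_j<U$ or $j=n$. Call the number of draws $N'$.

Since $N'\le n+1$, its mean is bounded uniformly over $\pi'$. For profiles in $\mathcal U$,
$$\mathbb P(N'>j+1)\le\mathbb E_{\pi'}L_j\le\rho^j. \tag{16}$$

**Enough probability at each histogram.** For $T$ of size $k\ge2$, let $\beta(T,\alpha)$ be the probability that $N'=k$ and $R_1=\alpha$ when the first $k$ marks are a uniform ordering of $T$. It does not depend on $\pi'$.

Suppose $\alpha$ occurs in $T$. It comes first with probability at least $1/k$. Let $S$ be $T$ with one copy of $\alpha$ removed, so $n=k-1$. The rule guesses $S$ with probability at least a constant times $e^{-\eta k/2}$.

Given these events, $L_n$ does not depend on the ordering of the remaining marks. Subtract $(\log L_n)/n$ from each increment of $\log L_j$. A cyclic rotation starting just after a minimum partial sum has all its partial sums nonnegative. Thus, with probability at least $1/n$,
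$$L_j\ge L_n^{j/n}\ge\min\{1,L_n\}\qquad\text{for all }j\le n.$$
In that case $U\le\min\{1,L_n\}$ ensures $N'=k$.

The method of types gives $P_{\hat S}(S)\ge(n+1)^{-d}$ (Cover & Thomas, 2006, Theorem 11.1.4). Also $P_\pi(T)\ge\pi(\alpha)P_\pi(S)$. Hence
$$L_n=\rho_1^n\,\frac{P_{\hat S}(S)}{P_\pi(S)}\ge\frac{\pi(\alpha)\,k^{-d}\rho_1^k}{P_\pi(T)}.$$
Combining these estimates, for a constant $C_2>0$,
$$\beta(T,\alpha)\ge C_2\,k^{-d-2}e^{-\eta k/2}\min\{1,\rho_1^k/P_\pi(T)\}.$$
Comparison with Eq. (15) gives $\lambda_0\in(0,1]$ such that $\lambda_0|\bar D|\le\beta$ everywhere.

**The output.** On stopping with histogram $T$, select mark $\alpha$ with probability
$$\frac{\beta(T,\alpha)+\lambda\bar D(T,\alpha)}{\sum_{\alpha'}\beta(T,\alpha')},$$
and return the first draw carrying it. These probabilities are nonnegative, sum to one, and are supported on observed marks. By Eq. (14), the output law is
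$$\sum_TP_{\pi'}(T)\big(\beta(T,\alpha)+\lambda\bar D(T,\alpha)\big)=(1-\lambda)\pi'(\alpha)+\lambda p'(\alpha).$$

### B.4 Completing the sampler

Choose $0<\omega\le a/b$, and let $n_0$ be the least positive integer with $\theta^{n_0}\le\lambda_0\omega$. Draw marks and put $Q_j=\prod_{i\le j}(1-R_i/b)$. Using one new uniform $U'$, return the first draw $j\le n_0$ for which $U'<1-\omega-Q_j$. If there is none, run the subroutine on fresh draws with
$$\lambda=Q_{n_0}/(\omega+Q_{n_0})\le\lambda_0.$$

Conditional on the first $n_0$ marks, the output mark is $\alpha$ with probability
$$\sum_{j\le n_0}\frac{R_j}{b}Q_{j-1}\mathbf 1\{R_j=\alpha\}-\omega\mathbf 1\{R_1=\alpha\}+\omega\pi'(\alpha)+Q_{n_0}p'(\alpha).$$
The sum has expectation $(1-\mathbb EQ_{n_0})p'(\alpha)$, as in ordinary rejection sampling. The two terms involving $\omega$ cancel in expectation. The output therefore has law $p'$, and the sampler is exact.

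Since $N\le n_0+N'$, Eq. (16) proves Eq. (12). On every valid instance,
$$\mathbb EN\le\sum_{j=0}^{n_0-1}(\omega+\mathbb EQ_j)+2\omega\,\mathbb EN'\le\mu+\omega n_0+2\omega\,\mathbb EN'.$$
Here $n_0=O(\log(1/\omega))$, and $\mathbb EN'$ is uniformly bounded. Taking $\omega$ small gives $\mathbb EN\le\mu+1$. □

## C Proof of Proposition 6

**Capacities below $\mu$.** Start from the random flat instance of $\nu$. Independently replace each ratio by $b$ with probability $x/(1+x)$, where $x\ge0$. A run with at most $K$ reads involves at most $K+1$ rows, including its output. With probability at least $(1+x)^{-(K+1)}$, none of them is replaced and the run is unchanged.

By exactness, the probability of returning an unreplaced row tends to $1/(1+x\mu)$. Therefore
$$\limsup\mathbb P(N\le K)\le\frac{e^{x(K+1)}}{1+x\mu}.$$
The choice $x=1/(K+1)-1/\mu$ gives $te^{1-t}$.

**Small errors.** Assume $\rho_*(\nu)>0$, since the claim is otherwise trivial. Let $r_0$ be a median of $\nu$. Put $\sigma(r)=\operatorname{sgn}(r-r_0)$ for $r\ne r_0$, and choose $\sigma(r_0)\in[-1,1]$ so that $\mathbb E\sigma(R)=0$. Define
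$$v=\frac{\mathbb E[R\sigma(R)]}{m}=\frac{\mathbb E|R-r_0|}{m}.$$
The median minimizes mean absolute deviation, so $v\le(m-l)/m<1$. Also $v\ge(r_0/m)\Phi_\nu(1)\ge\rho_*(\nu)/2$.

For $y\in[-1,1]$, consider the random flat instance of $(1-y\sigma)\nu$. Exactness gives
$$\mathbb E_y[1/r_{\rm out}]=\mathbb E_y\Big[V\Big/\sum_ir_i\Big]\longrightarrow\frac1{m(1-vy)}$$
uniformly in $y$. The contribution from $N\le K$ is a polynomial in $y$ of degree at most $K+1$. The event $N>K$ is determined by the first $K$ reads, each with likelihood ratio at most two. Its contribution is thus at most $2^K\mathbb P_0(N>K)/l$.

By Chebyshev's formula (see Achieser, 1956), the best uniform error of a degree-$n$ approximation to $1/(A-y)$ on $[-1,1]$, for $A>1$, is
$$\frac{(A-\sqrt{A^2-1})^n}{A^2-1}.$$
With $A=1/v$, the error for $1/(1-vy)$ is at least $v(v/2)^n$. Taking $n=K+1$ and using $m\le2l$ gives
$$\liminf\mathbb P_0(N>K)\ge\frac lm\,2^{-K}v(v/2)^{K+1}\ge(v/4)^{K+2}\ge(\rho_*(\nu)/8)^{K+2}.\qquad\square$$
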